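# Dimension-Dependent Complexity Bounds for Strongly Convex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider minimizing the average of $n$ smooth, strongly convex functions on $\mathbb R^d$ with condition number $2\le\kappa\le n$. Variance reduction uses about $n\log(1/\epsilon)/(1+\log(n/\kappa))$ component gradients. This rate is regarded as optimal, but the lower bounds behind it restrict the algorithm or use a very large dimension. We show that the true complexity depends on $d$. For $d\ge2$, every randomized algorithm needs
$$\Omega\left(\frac{n\log(1/\epsilon)}{1+\log(n/\kappa)+\sqrt{(\log n)/d}}\right)$$
queries. At relative accuracy $\epsilon\le1/n$, a new algorithm attains this bound in all dimensions when $\kappa\le n/\log n$, and in each fixed dimension when $\kappa\le n$. It is always within a factor $O(\log\log n)$. Thus, for $\kappa=n$, the usual rate can be improved by a factor $\Theta(\sqrt{\log n})$ in the plane. The factor is $\Theta(\log n)$ on the line and $\Theta(1)$ once $d\ge\log n$. For average smooth, possibly nonconvex components with $\kappa\le\sqrt n$, we show that low dimension gives no improvement.

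## 1 INTRODUCTION

We study the problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
An algorithm accesses it through the Incremental First-order Oracle (IFO) of Agarwal and Bottou (2015), which answers a query $(x,i)$ with $[f_i(x),\nabla f_i(x)]$. The algorithm knows the problem parameters and a bound $\|x^*\|\le B$ on the minimizer. Its queries may depend arbitrarily on earlier answers and private randomness.

The *complexity* of a class of instances is the least query budget with which some algorithm, on every instance, finds $\hat x$ satisfying $F(\hat x)-F(x^*)\le\epsilon$ with probability at least $2/3$. For smoothness $L$ and strong convexity $\mu$, we write
$$\kappa=L/\mu,\qquad H=\log(\mu B^2/\epsilon).$$

Zhang, Shu and He (2020) prove lower bounds for (1) by giving each component its own block of coordinates. Their dimension is therefore proportional to the number of queries. For $n\gg\kappa$, this means that a bound about problems with many samples is proved on instances with at least as many variables as samples. We ask how far this dimension can be reduced, and what the complexity becomes below that point.

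### 1.1 Two Cases to Study

**Case (1): each $f_i$ is $(\mu,L)$-smooth.** Denote the complexity by $K_1$. For $\kappa\gtrsim n$, Woodworth and Srebro (2016) prove a lower bound of order $\sqrt{n\kappa}\log(1/\epsilon)$ against all randomized algorithms, in high dimension. We consider $2\le\kappa\le n$ and set
$$\lambda=1+\log\frac n\kappa,\qquad \Lambda=\begin{cases}\log n,&d=1,\\ \sqrt{(\log n)/d},&d\ge2.\end{cases}$$

Lan and Zhou (2018) prove an $\Omega(n\log(1/\epsilon))$ bound for linear-span methods with independently sampled indices. Hannah et al. (2018) show that SVRG and SARAH beat it by the factor $\lambda$; see also Song et al. (2020). Hannah et al. also prove this optimal among oblivious linear iterative methods.

Zhang, Shu and He obtain the lower bound $\Omega(n+nH/\lambda)$ in a dimension of the same order. Their argument counts nonzero coordinates, so it applies to methods that stay in the coordinates already revealed. For small $d$, applying a cutting-plane method to $F$ costs $O(nd\log(1/\epsilon))$ queries, which is no improvement.

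**Case (2): $F$ is $\mu$-strongly convex and $\{f_i\}$ is $L$-average smooth.** Denote the complexity by $K_2$. Zhang, Shu and He leave the range $\kappa=O(\sqrt n)$ open. Han et al. (2024) treat it for a class of linear-span methods. Peng et al. (2026) prove matching bounds for all randomized algorithms in sufficiently large dimension, and list fixed dimension as an open direction.

**Table 1.** Orders of the query bounds for $\epsilon\le\mu B^2/n$, with $\lambda_2=1+\log(\sqrt n/\kappa)$.

| | Case (1), $2\le\kappa\le n$ | Case (2), $2\le\kappa\le\sqrt n$ |
|---|---|---|
| Earlier lower bounds | $nH/\lambda$, large $d$, restricted methods | $nH/\lambda_2$, large $d$, $\kappa\ge3$ |
| Earlier upper bounds | $nH/\lambda$ | $nH/\lambda_2$ |
| Our lower bounds | $nH/(\lambda+\Lambda)$, every $d$ | $nH/\lambda_2$, every $d$ |
| Our upper bound | $nH/(\lambda+\Lambda)$, in the ranges of Corollary 3.1 | |

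### 1.2 Our Contributions

- In Case (1), we prove the lower bound $\Omega(n+nH/(\lambda+\Lambda))$ for all randomized algorithms. The bound of Zhang, Shu and He therefore holds already in dimension $\max\{2,\lceil(\log n)/\lambda^2\rceil\}$, independently of $\epsilon$.
- We give an algorithm that beats $nH/\lambda$ in low dimension. For $\kappa\le n/\log n$, it shows that this dimension threshold is optimal up to a constant factor.
- In Case (2), we prove that the high-dimensional lower bound for $\kappa\le\sqrt n$ holds on the line.

## 2 PRELIMINARIES

Logarithms are natural, hidden constants are absolute, and $\mathbb B(x,r)$ is a closed Euclidean ball.

**Definition 2.1.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$(\mu,L)$-smooth* if it is also $\mu$-strongly convex.

**Definition 2.2.** A family $\{f_i\}_{i=1}^n$ is *$L$-average smooth* if $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

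We use four standard facts.

**(F1)** Let $W:\mathbb R^d\to\mathbb R$ be convex. Its Moreau envelope $\min_p\{W(p)+\frac\ell2\|p-x\|^2\}$ is convex and $\ell$-smooth. The gradient of the envelope is $\ell(x-p)\in\partial W(p)$, where the *proximal point* $p$ is the unique minimizer.

**(F2)** A nonnegative 1-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2\phi$. Hence $\sqrt\phi$ is $2^{-1/2}$-Lipschitz.

**(F3)** Let $G$ be an average of $n$ functions that are $(\mu',L')$-smooth. One outer loop of SARAH, with length $m$ and step $\eta\le1/L'$, multiplies $\|\nabla G\|^2$ in expectation by at most
$$\frac1{\mu'\eta(m+1)}+\frac{\eta L'}{2-\eta L'}$$
(Nguyen et al., 2017). If $\kappa'=L'/\mu'\le n$, take $m=64n$ and $\eta=(m\mu'L')^{-1/2}$. The loop then costs $O(n)$ queries, and the factor is at most $\frac14\sqrt{\kappa'/n}$.

**(F4)** A hyperplane through the centroid of a convex body leaves at most a $1-1/e$ fraction of the volume on each side (Grünbaum, 1960). Consequently, the center-of-gravity method minimizes a convex function over a ball, to within a fraction $\zeta\le1/2$ of its range, using $O(d\log(1/\zeta))$ first-order evaluations (Bubeck, 2015, Theorem 2.1).

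## 3 MAIN RESULTS

We give both bounds for Case (1), followed by the lower bound for Case (2).

**Theorem 3.1.** *For $2\le\kappa\le n$, $d\ge1$ and $0<\epsilon<\mu B^2/4$,*
$$K_1=\Omega\left(n+\frac{nH}{\lambda+\Lambda}\right).$$

For example, the dimension-free bound $nH/\lambda$ holds on the line when $\kappa\le n^{0.99}$. It holds in the plane when $\kappa\le ne^{-\sqrt{\log n}}$. The next theorem shows that the term $\Lambda$ cannot be removed.

**Theorem 3.2.** *For $n\ge16$, $2\le\kappa\le n$, $d\ge1$ and $0<\epsilon\le\mu B^2/n$,*
$$K_1=O\left(nH\min\left\{\frac1\lambda,\ \frac1\Lambda\left(1+\frac{(\log\log n)^2}{\lambda\Lambda}\right)\right\}\right).$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.2,*
$$K_1=\Theta\left(\frac{nH}{\lambda+\Lambda}\right)$$
*if $\kappa\le n/\log n$, or $d\le\log n/(\log\log n)^4$, or $d\ge\log n$. In all remaining cases, the two bounds differ by a factor $O(\log\log n)$.*

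Indeed, each listed condition implies $\lambda\ge\Lambda$ or $\lambda\Lambda\ge(\log\log n)^2$. In general, when $\Lambda>\lambda$, the ratio of the bounds is $O(\min\{\Lambda,\,1+(\log\log n)^2/\Lambda\})$.

For $\kappa=n$, the complexity is therefore $\Theta(nH/\log n)$ on the line, $\Theta(nH/\sqrt{\log n})$ in the plane, and $\Theta(nH)$ for $d\ge\log n$.

**Theorem 3.3.** *For $2\le\kappa\le\sqrt n$, $d\ge1$ and $0<\epsilon<\mu B^2/4$,*
$$K_2=\Omega\left(n+\frac{nH}{1+\log(\sqrt n/\kappa)}\right).$$

Restarted PAGE (Peng et al., 2026) uses $O(n+n\log(\Delta/\epsilon)/\lambda_2)$ queries from an initial gap $\Delta$. Since $\Delta\le LB^2/2$, Theorem 3.3 is tight for $\epsilon\le\mu B^2/n$.

**Remark.** Only IFO queries are counted. Our algorithm computes centroids and has large constants, so it is not proposed as a practical method.

## 4 PROOFS OF MAIN RESULTS

The lemmas stated here are proved in the Appendix.

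### 4.1 Proof of Theorem 3.1

The minimizer will encode a random binary word, with each letter stored in one random component. That component differs from the others only in a region determined by the preceding letters.

Convexity makes this difficult, because a convex perturbation cannot have bounded support. We conceal the perturbations behind a convex function shared by all components. Storing $T$ letters in this way shrinks the length scale by $\exp(-O(T\lambda+T^2/d))$. Starting a fresh copy of the construction costs another factor $O(n)$. Balancing $T^2/d$ against $\log n$ produces $\Lambda$.

Placing successive links of a chain in different components follows Arjevani and Shamir (2017) and Han et al. (2024). The shared function plays the role of the wall function of Bubeck et al. (2019). Nested copies go back to Nemirovski and Yudin (1983), and smoothing a maximum for lower bounds is used by Guzmán and Nemirovski (2015).

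Words have letters in $\{\pm1\}$. The *parent* of a word is obtained by deleting its last letter.

**Lemma 1.** *Let $0<\ell\le1/4$, and let $m,T$ be positive integers with $2m\le d$. There are a number $\varrho\in(0,1/4]$ with*
$$\log(1/\varrho)\le T\big(\log(512/\ell)+3T/m\big),$$
*vectors $g_w$, and convex $\ell$-smooth functions $U,U_w$, indexed by words with $1\le|w|\le T$, that have the following properties.*

*(a) Each $\Phi\in\{U,U_w\}$ satisfies $\|\nabla\Phi\|\le2$ and $|\Phi(0)|\le5/\ell$.*

*(b) For each $x$ and $t$, all words $w$ of length $t$ for which $U_w$ differs from $U$ at $x$, in value or gradient, have the same parent.*

*(c) The points $x_\omega=-\sum_{t=1}^Tg_{\omega_{\le t}}$, for $|\omega|=T$, have norm at most 2 and pairwise distance at least $4\varrho$. On $\mathbb B(x_\omega,\varrho)$, we have $U=0$, every $U_w$ is affine, and $\nabla U_{\omega_{\le t}}=g_{\omega_{\le t}}$ for all $t$.*

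Call such a collection a *gadget*. Properties (a)–(c) also hold, in every dimension, for the *linear gadget*
$$T=1,\quad\varrho=\tfrac14,\quad U=0,\quad g_\pm=\pm e_1,\quad U_\pm(x)=\pm x_1.$$

**Nesting the gadgets.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $\mathbb B(0,1/2)$ and vanishes outside $\mathbb B(0,1)$. A radial choice has $\|\nabla\chi\|,\|\nabla^2\chi\|\le C_0$ for an absolute constant $C_0\ge1$.

Take $R\ge6$ with $R\ge|\Phi(0)|$ for every gadget function $\Phi$, and let $\widetilde\Phi(x)=\chi(x/R)\Phi(x)$. This function has a Lipschitz gradient. By the product rule and (a), almost everywhere
$$\|\nabla^2\widetilde\Phi(x)-\chi(x/R)\nabla^2\Phi(x)\|\le\frac{4C_0}R+\frac{3C_0}R=\frac{7C_0}R.\tag{2}$$

Put $s=\varrho/(2R)$. For a word $\sigma$ consisting of $k\ge0$ blocks $\sigma^1,\dots,\sigma^k$ of length $T$, define
$$c_\sigma=\sum_{j=1}^ks^{j-1}x_{\sigma^j},\qquad \Phi^\sigma(x)=s^{2k}\,\widetilde\Phi\!\left(\frac{x-c_\sigma}{s^k}\right),\qquad S_\sigma=\mathbb B(c_\sigma,s^kR).$$
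The copy $\Phi^\sigma$ vanishes outside $S_\sigma$. Appending a block $\omega$ gives $S_{\sigma\omega}=c_\sigma+s^k\mathbb B(x_\omega,\varrho/2)$. By (c), these smaller balls are disjoint and contained in $S_\sigma$, and every $\Phi^\sigma$ is affine near each of them. Consequently:

$(*)$ At each point, there is at most one $\sigma$ for which some copy $\Phi^\sigma$ is not locally affine.

**The instance.** Assume $T\le n/2+1$, fix $M\ge1$, and let $N=TM$. Draw $\omega$ uniformly from $\{\pm1\}^N$. Independently draw indices $I_1,\dots,I_N\in\{1,\dots,n\}$, uniformly without replacement within each block of $T$, and independently across blocks.

Write $\omega_{\le t}=\sigma(t)w(t)$, where $\sigma(t)$ consists of whole blocks and $1\le|w(t)|\le T$. Set
$$h_i=\sum_\sigma U^\sigma+\sum_{t:\,I_t=i}\left(U_{w(t)}^{\sigma(t)}-U^{\sigma(t)}\right),\qquad f_i(x)=\tfrac12\|x\|^2+nh_i(x),\tag{3}$$
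where the first sum runs over all words of $0,\dots,M-1$ blocks. Each $h_i$ contains exactly one copy for every such $\sigma$.

Choose $\ell=\kappa/(4n)$ and $R=56C_0n$, which exceeds $5/\ell$. By (2) and $(*)$, almost everywhere
$$\tfrac78I\preceq\nabla^2f_i\preceq\left(\tfrac98+\tfrac\kappa4\right)I\preceq\tfrac78\kappa I.$$
Thus $f_i$ is $(\frac78,\frac78\kappa)$-smooth. Property (c) gives
$$\nabla F(c_\omega)=c_\omega+\sum_{k=1}^Ms^{k-1}\sum_{t=1}^Tg_{\omega^k_{\le t}}=0.$$
Hence $x^*=c_\omega$. The possible minimizers have norm at most 3 and pairwise distance at least $3\varrho s^{M-1}$.

**Lemma 2.** *An algorithm making at most $K$ queries to (3) outputs $\omega$ with probability at most $2^{-N}\exp(4\sqrt{KN/n})$.*

For $K\le nN/400$, this probability is at most $(e^{1/5}/2)^N<2/3$.

**Choosing the parameters.** Rescaling the variable and the function preserves $\kappa$ and $H$, so we may take $\mu=7/8$ and $B=3$. An $\epsilon$-suboptimal point lies within $3\sqrt2e^{-H/2}$ of $x^*$. It therefore determines $\omega$ whenever
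$$H>\log8+2M\log(1/\varrho)+2(M-1)\log(2R).\tag{4}$$

Let $\Gamma=\lambda+\Lambda$. For $d=1$, use the linear gadget and put $T_0=1$. For $d\ge2$, use Lemma 1 with
$$m=\min\{\lfloor d/2\rfloor,\lceil\log n\rceil\},\qquad T_0=\lceil\sqrt{m\log n}\,\rceil\le n/2+1,$$
and note that $\sqrt{(\log n)/m}=O(\Gamma)$. In both cases, for every $T\le T_0$,
$$\log(1/\varrho)=O(T\Gamma),\qquad\log(2R)=O(T_0\Gamma).$$

So there is an absolute $c>0$ such that (4) holds whenever $TM\le N_0:=\lfloor cH/\Gamma\rfloor$ and either $M=1$ or $T=T_0$. If $N_0\ge1$, take $T=\min\{N_0,T_0\}$ and $M=\lfloor N_0/T\rfloor$. Then $N\ge N_0/2$, and Lemma 2 gives $K_1\ge nN_0/800$.

Finally, let $f_i=\frac\mu2\|x\|^2$, except that one uniformly random component has the additional term $\pm n\mu Bx_1$ with a uniform sign. An $\epsilon$-suboptimal point determines the sign. With $K$ queries, the sign is guessed with probability at most $\frac12+\frac K{2n}$. Hence $K_1\ge n/3$. Together, the two bounds prove the theorem. ∎

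### 4.2 Proof of Theorem 3.2

We have $\|\nabla F(0)\|\le LB$, and $\|\nabla F(x)\|^2\le2\mu\epsilon$ implies $\epsilon$-suboptimality. Since $\kappa\le n\le e^H$, it suffices to reduce the squared gradient norm by a factor $e^{3H}$.

By (F3) and Markov's inequality, SARAH does this with $O(nH/\lambda)$ queries. This also proves the second bound when $n$ is bounded or $\Lambda\le\log\log n$. From now on, $n$ exceeds a sufficiently large absolute constant and $\Lambda>\log\log n$. In particular, $d\le\log n$.

We construct a *stage* that, with probability at least $1/2$, reduces the gradient norm by a factor $n^{1/5}$ using
$$O\left(\frac{n\log n}\Lambda\left(1+\frac{(\log\log n)^2}{\lambda\Lambda}\right)\right)\tag{5}$$
queries. Success can be checked with $n$ queries. A stage that fails or exceeds its budget is restarted from its initial point. Only $O(H/\log n)$ successful stages are needed, so Markov's inequality then proves the theorem.

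Within a stage, we collect the few components that sampling handles badly, as in Clarkson's (1995) algorithm for linear programming. We search for them by cutting planes in the space of their normal directions. A similar use of cutting planes appears in contextual recommendation (Gollapudi et al., 2021).

**Setup.** Let the stage start at $y_0$. Rescale so that $\mu=1$ and $\|\nabla F(y_0)\|=1$. The functions $h_i=(f_i-\frac12\|\cdot\|^2)/n$ are convex and 1-smooth. Define
$$D_i(x;y)=h_i(x)-h_i(y)-\langle\nabla h_i(y),x-y\rangle\ge0,$$
$$Q_y(x)=F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12\|x-y\|^2.$$
Then $F=Q_y+\sum_iD_i(\cdot\,;y)$. Since $Q_y\ge F(x^*)-\frac12\|\nabla F(y)\|^2$,
$$\sum_iD_i(x;y)\le F(x)-F(x^*)+\tfrac12\|\nabla F(y)\|^2.\tag{6}$$

Query all components at $y_0$, and put $\phi_i=D_i(\cdot\,;y_0)$ and $\tau=n^{-1/2}$. Call $i$ *heavy at $x$* if $\phi_i(x)>\tau$. One query tests this.

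In the following lemmas, $y$ is the current point, and
$$r=\|\nabla F(y)\|\in(n^{-1/5},1],\qquad n^{-1/1000}\le\theta\le1/\log n.$$
Strong convexity gives $\|y-x^*\|\le r$. By (6), $\sum_i\phi_i(x^*)\le1/2$ and $\sum_i\phi_i(y)\le1$. Thus at most $\sqrt n$ components are heavy at $y$.

**Lemma 3.** *Given $q$ with $\|q\|\le1$, one can use $O(n)$ queries to find a point $p$, called a probe, with the following guarantee. With probability at least $1-n^{-1/5}$, we have $\langle q,x^*-p\rangle\le n^{-1/4}$, and at most $n^{4/5}$ components are heavy at $p$.*

**Lemma 4.** *Given a set $J$ of at most $n/\log^2n$ indices, one can use $O(n)$ queries to find a point $y'$ with the following guarantee. If*
$$D_i(x^*;y)\le\theta^{34}r^2\quad\text{for all }i\notin J,\tag{7}$$
*then $\|\nabla F(y')\|\le\theta r$ with probability $1-O(\theta^4)$.*

**Lemma 5.** *Suppose that $i$ is not heavy at $y$ and $D_i(x^*;y)>\theta^{34}r^2$. Then there is a unit vector $v$ such that*
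$$\langle v,x^*-p\rangle\ge\theta^{17}r/4$$
*for every point $p$ at which $i$ is not heavy.*

The stage ends as soon as the current gradient norm is at most $n^{-1/5}$.

**Dimension one.** Take $\theta=n^{-1/1000}$ and compute probes for $q=1$ and $q=-1$. Let $J$ contain all components heavy at $y$ or at either probe.

If both probes meet their guarantees, then (7) holds. Otherwise Lemma 5, applied to the probe for $q=v$, would give $n^{-1/4}\ge\theta^{17}r/4\ge n^{-0.217}/4$, which is false. Lemma 4 therefore multiplies $r$ by at most $\theta$. At most 200 repetitions complete the stage, with $O(n)$ queries and probability $1-o(1)$.

**Dimension at least two.** Put $\theta_k=(\log n)^{-2^k}$. Let $k_*$ be the least $k$ with $\log(1/\theta_k)\ge\Lambda$. Then $k_*\ge1$ and $\log(1/\theta_{k_*})<2\Lambda\le2\sqrt{\log n}$, so the lemmas apply to each $\theta_k$ with $k\le k_*$.

Initialize $J=\emptyset$ and $V_k=\mathbb B(0,1)$ for $1\le k\le k_*$. These sets persist throughout the stage. We define procedures $\mathrm{Reduce}(k)$ that multiply the current gradient norm by at most $\theta_k$.

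$\mathrm{Reduce}(0)$ runs $O(1+(\log\log n)/\lambda)$ loops of SARAH, enough to make the expected squared gradient norm at most $\theta_0^6r^2$. It succeeds with probability at least $1-\theta_0^4$.

For $k\ge1$, $\mathrm{Reduce}(k)$ starts from $y$, sets $\theta=\theta_k$ and $r=\|\nabla F(y)\|$, and proceeds as follows.

1. Let $q$ be the centroid of $V_k$, and compute its probe $p$.
2. Query all components at $y$ and $p$. Add those heavy at either point to $J$.
3. Compute $y'$ by Lemma 4. If $\|\nabla F(y')\|\le\theta r$, return $y'$.
4. Otherwise, starting from $y$, call $\mathrm{Reduce}(k-1)$ forty times in succession, reaching $y''$. Set
$$u=\frac{y''-p}{4r},\qquad V_k\leftarrow\{v\in V_k:\langle v,u\rangle\ge-\theta^{20}\},$$
and return $y''$.

The stage calls $\mathrm{Reduce}(k_*)$ repeatedly. It is abandoned if the total number of calls, over all levels, would exceed $\log^2n$.

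An *error* is a failure of Lemma 3, a failure of $\mathrm{Reduce}(0)$, or a failure of Lemma 4 when (7) holds. Before the first error, $|J|\le2n^{4/5}\log^2n\le n/\log^2n$. With fresh randomness in every subroutine, the probability of any error is $O(\log^2n\cdot\log^{-4}n)=o(1)$.

**Lemma 6.** *In the absence of errors, $V_k$ is updated at most $50d\log(1/\theta_k)$ times.*

Assume there is no error. There are at most $1+(\log n)/(5\Lambda)=O(d\Lambda)$ calls at level $k_*$. By Lemma 6, allowing for one unfinished update, there are $O(d\log(1/\theta_k))$ calls at level $k-1$. Summing this geometric series gives $O(d\Lambda)=O(\log n)$ calls in total. The stage is therefore not abandoned, and it succeeds.

Each call at a positive level uses $O(n)$ queries, excluding its recursive calls. There are $O(d\log\log n)$ calls at level zero. The total cost is
$$O\left(nd\Lambda+nd(\log\log n)^2/\lambda\right).$$
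Since $d=(\log n)/\Lambda^2$, this is (5). ∎

### 4.3 Proof of Theorem 3.3

Use instance (3) with the linear gadget and $R=56C_0\sqrt n/\kappa$. Since $U=0$ and $T=1$, property $(*)$ shows that at most one $h_i$ has a nonzero Hessian at any point. By (2), its norm is at most $\kappa/(8\sqrt n)\le1/8$. Hence
$$\nabla^2F\succeq\tfrac78I,\qquad\Big(\frac1n\sum_i\|\nabla^2f_i\|^2\Big)^{1/2}\le1+\frac\kappa8\le\frac78\kappa.$$
Integrating along segments shows that the family is $\frac78\kappa$-average smooth.

The formula for $x^*$ and Lemma 2 are unchanged. Now choose parameters as in Section 4.1, with $T_0=1$ and $\Gamma=1+\log(\sqrt n/\kappa)$. The $\Omega(n)$ instance at the end of that section also belongs to Case (2). ∎

## 5 CONCLUSION

For strongly convex components with $2\le\kappa\le n$, logarithmically many variables suffice for the dimension-free lower bound to hold against every randomized algorithm. With substantially fewer variables, faster algorithms exist when $\kappa$ is close to $n$. In each fixed dimension $d\ge2$, the optimal gain at $\kappa=n$ has order $\sqrt{\log n}$.

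Our bounds leave a factor of at most $O(\log\log n)$ when both $\kappa>n/\log n$ and $\log n/(\log\log n)^4<d<\log n$. We also do not determine the dimension-dependent complexity for $\kappa\gg n$ or for $\epsilon>\mu B^2/n$.

# Appendix

## A Proof of Lemmas in Section 4.1

### A.1 Proof of Lemma 1

**The vectors.** Choose $m$ mutually orthogonal planes. Letter $t$ *acts on* plane $t\bmod m$. Put
$$\alpha_t=4^{-\lceil t/m\rceil},\qquad\gamma_1=1,\qquad\gamma_{t+1}=\frac{\ell\alpha_t^2\gamma_t}{32},\qquad\varrho=\gamma_{T+1}.$$
Taking logarithms gives the stated bound on $\varrho$. Also $\gamma_{t+1}\le\alpha_t^2\gamma_t/128\le\gamma_t/2048$.

For $u\le|w|$, let $\nu_u(w)$ be the unit vector in plane $u\bmod m$ with polar angle
$$\sum_{j\le u,\ j\equiv u\ (\mathrm{mod}\ m)}w_j\alpha_j.$$
For $|w|=t$, let $w'$ be $w$ with its last letter flipped, and define
$$g_w=\gamma_t\sum_{u=\max\{1,t-m+1\}}^t2^{u-t}\nu_u(w').\tag{8}$$
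The terms lie in different planes, and all angles lie in $[-1/3,1/3]$. Therefore
$$\|g_w\|^2\le\tfrac43\gamma_t^2,\qquad\sum_{u\ge t}\|g_{\omega_{\le u}}\|\le1.2\gamma_t,\qquad\langle g_w,g_{\tilde w}\rangle\ge0\ \text{ for all }w,\tilde w.\tag{9}$$
In particular, $\|x_\omega\|\le1.2$. The projection of $g_w$ onto a plane depends only on $|w|$ and the letters acting on that plane.

**Separation.** Suppose that, among the letters acting on some plane, $\omega$ and $\tilde\omega$ first differ at position $j$. Let $\nu$ be a unit vector in that plane whose angle is within $\alpha_j/3$ of the angle of $\nu_j(\omega)$. We claim that
$$\langle\nu,x_\omega-x_{\tilde\omega}\rangle\ge\gamma_j\alpha_j^2.\tag{10}$$

In the sums defining $x_\omega$ and $x_{\tilde\omega}$, the terms before $j$ have equal projections. Because of the flip in (8), term $j$ contributes
$$\gamma_j\langle\nu,\nu_j(\omega)-\nu_j(\tilde\omega)\rangle\ge2\gamma_j\sin\alpha_j\sin(2\alpha_j/3)\ge1.2\gamma_j\alpha_j^2.$$
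Later terms contribute at most $2.4\gamma_{j+1}\le0.02\gamma_j\alpha_j^2$ in absolute value. This proves (10). In particular, distinct points $x_\omega$ are at least $128\varrho$ apart.

**Affine functions.** For every $w$, fix an extension $\bar w$ of length $T$. With $t=|w|$, put
$$a_w(x)=\langle g_w,x-x_{\bar w}\rangle+4\gamma_t^2/\ell.$$
For $x\in\mathbb B(x_\omega,\varrho)$, we claim that
$$\frac{\ell\,a_w(x)}{\gamma_t^2}\in\begin{cases}[3,5]&\text{if the parent of }w\text{ is a prefix of }\omega,\\(-\infty,-10]&\text{otherwise.}\end{cases}\tag{11}$$

In the first case, (9) gives $\|x-x_{\bar w}\|\le2.5\gamma_t$. So $|\langle g_w,x-x_{\bar w}\rangle|\le3\gamma_t^2\le\gamma_t^2/\ell$.

In the second case, $w$ and $\omega$ first differ at some $j<t$. Expand $\langle g_w,x_{\bar w}-x_\omega\rangle$ plane by plane using (8).

- Suppose the words first differ on a plane at position $j'<t$. The corresponding index $u$ in (8) satisfies $u\ge j'$. The angle of $\nu_u(w')$ is within $\alpha_{j'}/3$ of that of $\nu_{j'}(\bar w)$. By (10), the contribution is positive.
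- The plane of $j$, in particular, contributes at least
$$\gamma_t2^{j-t}\gamma_j\alpha_j^2=32\gamma_t2^{j-t}\gamma_{j+1}/\ell\ge16\gamma_t^2/\ell.$$
- On each remaining plane, $x_{\bar w}-x_\omega$ has a projection of norm at most $2.4\gamma_t$. These planes together contribute at least $-4.8\gamma_t^2$.

Since $\|g_w\|\varrho\le0.2\gamma_t^2$, we get $a_w(x)\le-12\gamma_t^2/\ell+5\gamma_t^2\le-10\gamma_t^2/\ell$. This proves (11).

**The gadget.** Let $W$ be the maximum of $0$ and all averages $(a_w+a_{\tilde w})/2$ in which $w,\tilde w$ have equal length and different parents. Let $U$ and $U_w$ be the Moreau envelopes, with parameter $\ell$, of $W$ and $\max\{W,a_w\}$.

These maxima are nonnegative and 2-Lipschitz. Their values at zero are at most $1.44+4/\ell\le5/\ell$. Property (a) follows from (F1).

For (b), let $p$ be the proximal point of $W$ at $x$. If $a_w(p)\le W(p)$, then $p$ is also the proximal point of $\max\{W,a_w\}$, with the same value. The two envelopes then agree at $x$ in value and gradient. Two words of equal length with different parents cannot both satisfy $a_w(p)>W(p)$, because the average of their functions is at most $W$. This proves (b).

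For (c), let $x\in\mathbb B(x_\omega,\varrho)$. By (11), $W(x)=0$, so $U(x)=0$. In the second case of (11), we also have $U_w(x)=0$.

In the first case, put $p=x-g_w/\ell$. By (9), $a_{\tilde w}(p)\le a_{\tilde w}(x)$ for every $\tilde w$, so $W(p)=0$. Moreover, $a_w(p)\ge(3-\frac43)\gamma_t^2/\ell>0$. The point $p$ minimizes $a_w+\frac\ell2\|\cdot-x\|^2$, and $\max\{W,a_w\}\ge a_w$ with equality at $p$. Hence $p$ is the proximal point of $\max\{W,a_w\}$, and $\nabla U_w(x)=g_w$. This proves (c). ∎

### A.2 Proof of Lemma 2

By conditioning on its random seed, assume the algorithm is deterministic.

The balls $S_\sigma$ for words of the same length are disjoint. Together with (b), this gives, for each $x$ and $t$, a word $\pi_t(x)$ of length $t-1$ with the following property. The term indexed by $t$ in (3) has zero value and gradient at $x$ unless $\omega_{<t}=\pi_t(x)$. The map $\pi_t$ does not depend on the random instance.

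Say that $(x,i)$ *hits level $t$* if $i=I_t$ and $\omega_{<t}=\pi_t(x)$. Let $Z_t=(\omega_{\le t},I_{\le t})$. The *truncation at $t$* keeps only the terms with index at most $t$ in the second sum of (3). It depends only on $Z_t$, and it correctly answers any query that hits no level above $t$.

A query is a *record* if it hits a level above all levels previously hit. Fix a possible pattern of $b$ records, with query times $k_1<\dots<k_b$ and highest levels $t_1<\dots<t_b$. Put $t_0=0$.

Simulate the algorithm using the truncation at $0$ initially, and switch to the truncation at $t_j$ when answering query $k_j$. If the true run has this pattern, it coincides with the simulation.

The simulated query $k_j$ is determined by $Z_{t_{j-1}}$, and whether it hits $t_j$ is determined by $Z_{t_j}$. Given all earlier indices, $I_t$ takes any value with probability at most $1/(n-T+1)\le2/n$. The letters are independent of the indices. Hence, given $Z_{t_{j-1}}$, the probability of this hit is at most
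$$\frac2n\,2^{-(t_j-1-t_{j-1})}.$$
The simulated output is determined by $Z_{t_b}$, so it equals $\omega$ with conditional probability at most $2^{-(N-t_b)}$.

Multiplying, the true run has this pattern and succeeds with probability at most $(4/n)^b2^{-N}$. Summing over patterns gives
$$2^{-N}\sum_{b\ge0}\binom Kb\binom Nb\left(\frac4n\right)^b\le2^{-N}\sum_{b\ge0}\frac{(4KN/n)^b}{(b!)^2}\le2^{-N}e^{4\sqrt{KN/n}}.\qquad∎$$

## B Proof of Lemmas in Section 4.2

### B.1 Proof of Lemma 3

If $q=0$, return $y$. Otherwise, start with the body $\mathbb B(y,2r)$ and make $\lceil3d\log n\rceil$ cuts. For each cut, query $\lceil n^{1/4}\rceil$ fresh, independent, uniformly random components at the current centroid $z$.

- If a sampled $i$ is heavy at $z$, keep $\{x:\langle\nabla\phi_i(z),x-z\rangle\le0\}$. The gradient is nonzero because $\min\phi_i=0$.
- Otherwise, mark $z$ and keep $\{x:\langle q,x-z\rangle\ge0\}$.

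Return a marked point maximizing $\langle q,\cdot\rangle$, or $y$ if none exists. The cost is $O(n^{1/4}\log^2n)$.

At most $2\sqrt n$ indices have $\phi_i(x^*)>\tau/4$. The probability of ever sampling one is $O(n^{-1/4}\log^2n)$. A point with more than $n^{4/5}$ heavy components is marked with probability at most $\exp(-n^{1/20})$. With probability at least $1-n^{-1/5}$, neither event ever occurs. Assume this.

Let $\rho=\sqrt\tau/2$. By (F2), every sampled $\phi_i$ is at most $\tau$ on $\mathbb B(x^*,\rho)\subseteq\mathbb B(y,2r)$. By convexity, cuts of the first kind preserve this ball.

By (F4), the final body has at most an $n^{-d}<(\rho/2r)^d$ fraction of the initial volume. So some $x\in\mathbb B(x^*,\rho)$ was removed at a marked point $z$. Then $\langle q,p\rangle\ge\langle q,z\rangle>\langle q,x\rangle\ge\langle q,x^*\rangle-\rho$. ∎

### B.2 Proof of Lemma 4

Rescale so that $r=1$, and query all components at $y$. Put $\beta=\log^{-2}n\ge\theta^2$. Let $\xi_i=1$ for $i\in J$. Independently for each $i\notin J$, let $\xi_i=1/\beta$ with probability $\beta$, and $\xi_i=0$ otherwise. Define
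$$\widehat F=Q_y+\sum_i\xi_iD_i(\cdot\,;y).$$
If more than $3\beta n$ weights are nonzero, return $y$. This has probability at most $e^{-\beta n/3}$.

The function $\widehat F$ is 1-strongly convex and $\|\nabla\widehat F(y)\|=1$, so its minimizer lies in $\mathbb B(y,1)$. Its range on that ball has length at most $n^2$. By (F4), $O(d\log n)$ evaluations give a point $z$ within $\theta^3$ of its minimizer. This costs $O(\beta nd\log n)=O(n)$ queries.

**The sampled minimizer is close to $x^*$.** Put
$$b_i=D_i(x^*;y),\qquad g_i=\nabla_xD_i(x^*;y),\qquad c=\nabla Q_y(x^*).$$
By (6), (F2) and optimality of $x^*$,
$$\sum_ib_i\le\tfrac12,\qquad\|g_i\|^2\le2b_i,\qquad\sum_ig_i=-c,\qquad\|c\|\le2.$$
For $\|u\|=\theta^3$, let $X_i(u)=\max\{0,b_i+\langle g_i,u\rangle\}$. Convexity gives $X_i(u)\le D_i(x^*+u;y)$. By (7), $X_i(u)\le\theta^{34}+\sqrt2\theta^{20}\le\theta^{17}$ for $i\notin J$.

Set $\eta=\theta^6/20$ and $a=2\beta\eta/\theta^{17}$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain
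$$\mathbb E\,e^{-a\xi_iX_i(u)}\le e^{-a(1-\eta)X_i(u)}$$
for $i\notin J$. The same inequality is immediate for $i\in J$. Therefore, for fixed $u$,
$$\Pr\Big[\sum_i\xi_iX_i(u)<(1-\eta)\sum_iX_i(u)-\eta\Big]\le e^{-a\eta}\le e^{-(\log n)^3/200}.$$

Take a union bound over an $n^{-2}$-net of the sphere $\|u\|=\theta^3$, of size at most $(3n^2)^d=e^{O(\log^2n)}$. The function $\sum_i(\xi_i-1+\eta)X_i$ is $(2n/\beta)$-Lipschitz, and $2/(\beta n)\le\eta$. Thus, with probability at least $1-1/n$,
$$\sum_i\xi_iX_i(u)\ge(1-\eta)\sum_iX_i(u)-2\eta\qquad\text{whenever }\|u\|=\theta^3.$$

The variance of $\sum_i\xi_ib_i$ is at most $\theta^{34}/(2\beta)$. By Chebyshev's inequality, $\sum_i\xi_ib_i\le\sum_ib_i+\eta$ with probability at least $1-200\theta^{20}$.

On both events, using $\sum_iX_i(u)\ge\sum_ib_i-\langle c,u\rangle$, we have throughout the sphere
$$\widehat F(x^*+u)-\widehat F(x^*)\ge\frac{\theta^6}2+\eta\langle c,u\rangle-\eta\sum_ib_i-3\eta\ge\frac{\theta^6}2-6\eta>0.$$
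By convexity, the minimizer of $\widehat F$ lies within $\theta^3$ of $x^*$. Hence $\|z-x^*\|\le2\theta^3$.

**From distance to gradient norm.** We regularize, as in Nesterov (2012). Let $G=F+\frac1{2\theta}\|\cdot-z\|^2$. Its components have condition number at most $\theta n+1\le2\theta n$, and $\|\nabla G(y)\|\le3/\theta$.

Run twenty SARAH loops on $G$ from $y$, obtaining $y'$. By (F3), each loop has factor at most $\sqrt\theta$, so $\mathbb E\|\nabla G(y')\|^2\le9\theta^8$. Thus $\|\nabla G(y')\|\le\theta^2$ with probability at least $1-9\theta^4$.

Let $x_G$ minimize $G$. Strong convexity gives $\|y'-x_G\|\le\theta^3$. The inequalities $G(x_G)\le G(x^*)$ and $F(x_G)\ge F(x^*)$ give $\|x_G-z\|\le\|x^*-z\|\le2\theta^3$. Therefore
$$\|\nabla F(y')\|\le\|\nabla G(y')\|+\|y'-z\|/\theta\le4\theta^2\le\theta.$$
The failure probabilities sum to $O(\theta^4)$. ∎

### B.3 Proof of Lemma 5

The functions $\phi_i$ and $h_i$ differ by an affine function. By (F2) and $\phi_i(y)\le\tau$,
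$$\theta^{34}r^2<\phi_i(x^*)-\phi_i(y)-\langle\nabla\phi_i(y),x^*-y\rangle\le\phi_i(x^*)+r\sqrt{2\tau}.$$
Since $\theta^{34}r\ge n^{-0.234}\ge2\sqrt{2\tau}$, it follows that
$$\phi_i(x^*)\ge\theta^{34}r^2/2\ge n^{-0.434}/2\ge2\tau.$$
Let $v=\nabla\phi_i(x^*)/\|\nabla\phi_i(x^*)\|$. If $\phi_i(p)\le\tau$, convexity and (F2) give
$$\langle v,x^*-p\rangle\ge\frac{\phi_i(x^*)-\tau}{\sqrt{2\phi_i(x^*)}}\ge\frac{\sqrt{\phi_i(x^*)}}{2\sqrt2}\ge\frac{\theta^{17}r}4.\qquad∎$$

### B.4 Proof of Lemma 6

Write $\theta=\theta_k$ and consider an update of $V_k$. The forty recursive calls give $\|y''-x^*\|\le\theta_{k-1}^{40}r=\theta^{20}r$, and they do not change $V_k$. Thus every update satisfies
$$\Big\|u-\frac{x^*-p}{4r}\Big\|\le\frac{\theta^{20}}4.\tag{12}$$

Step 3 was unsuccessful although no error occurred. So some $i$ outside the set $J$ used in that step violates (7). This component is heavy neither at $y$ nor at any probe made up to that step. Let $v$ be the unit vector given by Lemma 5.

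For each earlier update of $V_k$, with probe $\tilde p$ and direction $\tilde u$, we have $\langle v,x^*-\tilde p\rangle\ge0$. By (12) for that update, $\langle v,\tilde u\rangle\ge-\theta^{20}/4$. Hence $v\in V_k$.

For the present update,
$$\langle v,u\rangle\ge\theta^{17}/16-\theta^{20}/4\ge\theta^{17}/20.$$
Since $0\in V_k$, the range of $\langle\cdot,u\rangle$ on $V_k$ has length at least $\theta^{17}/20$. On the other hand, Lemma 3 and (12) show that the centroid $q$ satisfies
$$\langle q,u\rangle\le\frac{n^{-1/4}}{4r}+\frac{\theta^{20}}4\le\theta^{20}.$$
The updated body therefore lies in $\{v':\langle v'-q,u\rangle\ge-2\theta^{20}\}$.

If a convex body has width $b$ in some direction and a perpendicular section of area $A$, its volume is at least $Ab/d$. To see this, join the section to an extreme point on each side. Consequently, a perpendicular slab of thickness $a$ contains at most a $da/b$ fraction of the volume.

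Together with (F4), this shows that the update retains at most a fraction
$$1-1/e+40d\theta^3\le2/3$$
of the volume. Finally, $\|p-y\|\le2r$ and (12) give $\|u\|\le1$, so $V_k$ always contains $\mathbb B(0,\theta^{20})$. The number of updates is therefore at most
$$\frac{20d\log(1/\theta)}{\log(3/2)}\le50d\log(1/\theta).\qquad∎$$
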